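# Sharp Dimension Thresholds for Calibrating Profile Empirical Likelihood in Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical likelihood inference on $q$ out of $p$ regression coefficients requires a nonconvex maximization over the others. We determine when the resulting log ratio $l_n$, multiplied by $d/n$ with $d=n-p$, obeys Wilks' theorem. We assume a centered Gaussian design, i.i.d. errors independent of the design with all moments finite, and $d\ge n^{\delta}$, $q\le d^{1-\delta}$ for some $\delta>0$. The ratio $p/n$ may tend to one. For $q\to\infty$ there are two obstructions. The first is a bias of order $q^2/d$, which we compute. Unless its coefficient vanishes, it matters as soon as $q$ is of order $d^{2/3}$. The second is a phase transition at $q=(d^3/n^2)\{\log(1+n/d)/\log(n/\sqrt d)\}^2$, beyond which the likelihood gains by nearly deleting a few observations. The constant in this threshold is sharp. For fixed $q$ the transition occurs at $d\asymp n^{2/3}$. The limit law is chi-square above this order, a Huber function of a chi variable at it, and chi below it. One explicit critical value is asymptotically exact in all three cases.

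**Key words and phrases:** Calibration; Empirical likelihood; High-dimensional regression; Nuisance parameters; Phase transition; Wilks' theorem.

## 1 Introduction

Empirical likelihood (EL) produces likelihood ratio confidence regions without a parametric model for the errors (Owen, 1991, 2001). In fixed dimension the empirical likelihood ratio (ELR) has a chi-square limit and admits a Bartlett correction (DiCiccio et al., 1991). Both properties survive when nuisance parameters are profiled out (Qin and Lawless, 1994; Chen and Cui, 2006).

Much work has asked how far the first property extends when the dimension $p$ grows with the sample size $n$. Hjort et al. (2009) allowed $p=o(n^{1/3})$, and Chen et al. (2009) and Liu et al. (2013) approached $n^{1/2}$. Shen and Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian estimating functions, close to the parametric rate of Portnoy (1988). Guo et al. (2013), our starting point, treated the linear model with random and fixed designs. They proposed recentering and rescaling the ELR, and closed by asking for such a calibration in a model with a nuisance component.

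These results concern the whole parameter vector. In regression one usually tests some coefficients and adjusts for the rest. EL theory for this problem uses slowly growing dimension or sparsity (Tang and Leng, 2010; Wang et al., 2018; Chang et al., 2021), or a jackknife version of the statistic (Matsushita and Otsu, 2021). The ordinary profile ELR with many unrestricted nuisance coefficients poses two difficulties. Its optimization is not convex. Also, it cannot be expanded around the true coefficient vector, where the ELR is typically infinite once $p>n/2$ (Tsao, 2004).

In this paper we find the global optimum, to the accuracy needed for calibration, when the design is Gaussian. Let $q$ be the number of restrictions and $d=n-p$. For fixed $q$ and $p$ proportional to $n$, a scale factor $d/n$ is to be expected from the bias of the sandwich variance estimator (Cattaneo et al., 2018). Sur et al. (2019) found a rescaled chi-square limit in logistic regression. Our contribution is the boundary in $(q,p,n)$ of the region where the rescaled law holds, within the range of Condition 3 below, and for fixed $q$ the laws that replace it.

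Part of this boundary comes from an effect that no expansion around uniform weights detects: it can be cheaper to give a few observations almost no weight than to perturb all weights slightly. The effect of deleting observations on least squares is classical (Cook and Weisberg, 1982). Worst-case deletion was studied by Broderick et al. (2020) and Azar et al. (2025). Here deletion competes with diffuse reweighting inside the likelihood.

Section 2 states the theorems. Section 3 gives the three propositions on which they rest, which apply to fixed designs as well. Section 4 derives the calibrations, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Profile EL in linear model with random design

Let $Y_i=X_i^\top\beta+\epsilon_i$, $1\le i\le n$, with $\beta\in\mathbb R^p$ and $p<n$. The parameter of interest is $\theta=C\beta$, where $C$ is a nonrandom $q\times p$ matrix of rank $q$. The profile ELR is
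$$
l_n(\theta)=\inf\Big\{-2\sum_{i=1}^n\log(n\omega_i):\ \omega_i>0,\ \sum_i\omega_i=1,\ \sum_i\omega_iX_i(Y_i-X_i^\top\beta)=0,\ C\beta=\theta\Big\},\tag{2.1}
$$
where the infimum is over $\omega$ and $\beta$. We write $l_n$ for its value at the true $\theta$, and put $d=n-p$ and $m=d/n$. We use the following conditions.

**Condition 1.** The $X_i$ are i.i.d. $N_p(0,\Sigma_n)$ with $\Sigma_n$ positive definite.

**Condition 2.** The $\epsilon_i$ are i.i.d. and independent of the design. Their law does not depend on $n$ and has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

**Condition 3.** For some $\delta\in(0,1)$ and all large $n$, $d\ge n^\delta$ and $q\le d^{1-\delta}$.

No sparsity of $\beta$, bound on the eigenvalues of $\Sigma_n$ or symmetry of the errors is needed.

Let $T^2$ be $q$ times the usual $F$ statistic at the true $\theta$, with $T\geq0$. By rotation invariance of the design, $T^2/q\sim F_{q,d}$ given any nonzero error vector. Let $\kappa_4$ be the excess kurtosis of $\epsilon_1$, and define
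$$
\ell_1=\log(1+n/d),\qquad \ell_2=\log(n/\sqrt d),\qquad \lambda_*=\frac{d^{3/2}}{n}\,\frac{\ell_1}{\ell_2},
$$
$$
b(m)=-\tfrac{27}{2}+38m-24m^2+\kappa_4m^2\big(-\tfrac{15}{2}+20m-12m^2\big).
$$
For $q\to\infty$, the rescaled form of Wilks' theorem is
$$
(m\,l_n-q)/\sqrt{2q}\ \xrightarrow{\mathcal L}\ N(0,1).\tag{2.2}
$$

**Theorem 1.** *Assume Conditions 1–3 and $q\to\infty$.*

*(i) If $\limsup q/\lambda_*^2<1$, then*
$$
m\,l_n=T^2+b(m)\frac{q^2}{d}+o_p\Big(\sqrt q+\frac{q^2}{d}\Big).
$$

*(ii) If $\liminf q/\lambda_*^2>1$, then $(m\,l_n-q)/\sqrt{2q}\to-\infty$ in probability.*

Since $(T^2-q)/\sqrt{2q}$ is asymptotically standard normal, passing to subsequences gives a criterion.

**Corollary 1.** *Assume Conditions 1–3 and $q\to\infty$. Suppose that $q/\lambda_*^2$ stays away from $1$ and $b(m)$ stays away from $0$. Then (2.2) holds if and only if $q=o(d^{2/3})$ and $q<\lambda_*^2$ for all large $n$. Sufficiency does not need the assumption on $b(m)$.*

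The assumption on $b(m)$ is automatic when $p/n\to1$. For normal errors the only zero of $b$ in $[0,1]$ is $(19-\sqrt{37})/24$. If $q\asymp n^x$ and $d\asymp n^y$ with $0<x<y<1$, then (2.2) holds when
$$
x<\min\{2y/3,\ 3y-2\}
$$
and fails when $x$ exceeds this minimum. Thus deletion is the first obstruction for $y<6/7$, and the bias is the first for $y>6/7$.

Theorem 1 also shows that the unscaled calibration $(l_n-q)/\sqrt{2q}$ is valid when $p\sqrt q=o(n)$. For $q=p$ it gives the centering $p+(3+\kappa_4)p^2/(2n)$, which agrees with the leading term of the classical Bartlett correction.

For fixed $q$ we can cross the transition. Define the Huber function
$$
\mathcal H_n(x)=x^2-(x-\lambda_*)_+^2,\qquad x\ge0.
$$

**Theorem 2.** *Assume Conditions 1–3 with $q$ fixed. Then $m\,l_n=\{1+o_p(1)\}\mathcal H_n(T)$. In particular, with $\chi_q$ the square root of a $\chi^2_q$ variable:*

*(i) if $d/n^{2/3}\to\infty$, then $m\,l_n\xrightarrow{\mathcal L}\chi_q^2$;*

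*(ii) if $d/n^{2/3}\to c\in(0,\infty)$, then $m\,l_n\xrightarrow{\mathcal L}\chi_q^2-(\chi_q-c^{3/2}/2)_+^2$;*

*(iii) if $d/n^{2/3}\to0$, then $\ell_2\,l_n/(2\ell_1\sqrt d)\xrightarrow{\mathcal L}\chi_q$.*

The value of $\lambda_*$ has a simple explanation. Moving the estimate by $x$ standard errors through small changes in all weights costs about $x^2/m$. An observation is effectively deleted once its weight falls below $m/n$, which costs about $2\ell_1$. Each of the most influential observations moves the estimate by about $\ell_2/\sqrt d$ standard errors. The two marginal costs agree at $x=\lambda_*$. The main task is to prove that no other choice of weights does better.

## 3 Profile EL for linear model with fixed design

In this section the $n\times p$ design matrix $X$ is any matrix of rank $p$, fixed or random. Put
$$
M=I-X(X^\top X)^{-1}X^\top,\qquad A=X(X^\top X)^{-1}C^\top\{C(X^\top X)^{-1}C^\top\}^{-1/2},
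$$
so that $A^\top A=I_q$ and $MA=0$. Assuming $M\epsilon$ and $A^\top\epsilon$ are nonzero, let
$$
z=\frac{\sqrt d\,A^\top\epsilon}{\|M\epsilon\|},\qquad T=\|z\|,\qquad a=\frac{\sqrt n\,Az}{T},\qquad e=\frac{\sqrt n\,M\epsilon}{\|M\epsilon\|}.
$$
Products and powers of vectors are coordinatewise, and $\langle x\rangle=n^{-1}\sum_ix_i$. A subscript $S$ selects rows, and $SS$ selects a principal submatrix. We write "whp" for "with probability tending to one".

For $\tau\in(-1,\infty)^n$ and $D=\mathrm{diag}(\tau)$, define
$$
G(\tau)=D(I+MD)^{-1},\qquad \Psi(\tau)=\sqrt m\,A^\top G(\tau)e,\qquad \phi(x)=\log(1+x)-\frac{x}{1+x}.
$$
Call $\tau$ *feasible* if $\Psi(\tau)=z$.

**Proposition 1.** $l_n=2\inf\{\sum_i\phi(\tau_i):\tau\text{ is feasible}\}$.

Call a sequence of random vectors $x\in\mathbb R^n$ *tame* if $\langle|x|^j\rangle=O_p(1)$ for every $j$. Products of tame vectors are tame, and a tame vector has $\|x\|_\infty=O_p(n^\varepsilon)$ for every $\varepsilon>0$. Let
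$$
\xi=M(ae^2),\qquad \zeta=M(a^2e),\qquad k_n=d^{1-\delta/3}.
$$
We need three conditions, which the Appendix verifies under Conditions 1–3.

**a.** $T=O_p(\sqrt q)$, and $a,e,\xi,\zeta$ are tame.

**b.** $\max_{|S|\le k_n}\{\|M_{SS}-mI\|+\|A_S\|^2\}=o_p(m)$.

**c.** For some $c_0>0$, whp, every unit $\mu\in\mathbb R^q$ has at least $c_0n$ indices $i$ with $\sqrt n|(A\mu)_i|\ge c_0$ and $|e_i|\ge c_0$.

Let $0<\lambda\le T$ and let $\psi$ be tame. Put
$$
s=\lambda/\sqrt d,\qquad y=s\,ae,\qquad \tilde y=s(a-s\zeta-s\psi)(e-s\xi),\qquad \Lambda=s\|a\|_\infty\|e\|_\infty .
$$
Fix $\eta\in(0,1/12]$. Given $\tau$, let $S=\{i:|\tau_i|>\eta\}$, let $\tau'$ equal $\tau$ off $S$ and zero on $S$, and let $\Delta=\tau'-y$. The number
$$
\pi_i=\frac{m(\tau_i)_+}{1+m(\tau_i)_+}\in[0,1)
$$
measures how completely observation $i$ is deleted.

**Proposition 2.** *Assume Conditions 3, a and b. Then whp, uniformly over all $\tau$ with $|S|\le k_n$,*
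$$
s(a-s\psi)^\top G(\tau)e=\tilde y^\top\tau'+s^3\xi^\top\zeta+\frac1m\sum_{i\in S}\pi_iy_i+R,
$$
*where, for an absolute constant $K$,*
$$
|R|\le K\eta\frac{\Lambda}{m}\sum_{i\in S}\pi_i+o_p(1)\Big\{\|\Delta\|^2+ns^4+\sum_{i\in S}\phi(\tau_i)\Big\}.
$$

**Proposition 3.** *Assume Conditions 3 and a–c. There are $\eta_0,K_0>0$, depending only on $c_0$, such that the following holds for $\eta\le\eta_0$. Let $\tau^0$ be positive on a set $S$ with $|S|\le k_n$, let $|\tau^0_i|\le\eta/2$ off $S$, and let $\|\Psi(\tau^0)-z\|=o_p(\sqrt d)$. Then whp there is a feasible $\tau$, equal to $\tau^0$ on $S$, with*
$$
\|\tau-\tau^0\|_\infty\le\eta/2,\qquad m\|\tau-\tau^0\|^2\le K_0\|\Psi(\tau^0)-z\|^2 .
$$

**Remarks.** **(1)** Proposition 2 places no bound on the weights in $S$. It makes the constraint nearly additive over observations, which gives a lower bound for the global optimum. **(2)** Proposition 3 turns approximate solutions into exact ones, which gives the matching upper bound.

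## 4 Calibration and limiting coverage

Assume Conditions 1–3. For fixed $q$, let $x_\alpha$ be the upper $\alpha$ quantile of $\chi_q$. The function $\mathcal H_n$ is increasing and convex and vanishes at zero. Hence Theorem 2 shows that
$$
\{\theta:\ l_n(\theta)\le\mathcal H_n(x_\alpha)/m\}
$$
has coverage tending to $1-\alpha$ in all three regimes. Its critical value depends only on $n$, $p$, $q$ and $\alpha$.

For comparison, take $q=1$ and nominal level 95%. The ordinary chi-square calibration has limiting coverage 92.0%, 83.4% and 61.9% when $p/n$ tends to $0.2$, $0.5$ and $0.8$. Rescaling by $m$ corrects this, but gives limiting coverage 98.5% when $\lambda_*\to1$ and 100% when $\lambda_*\to0$. These figures come from the limit laws, not from simulation.

If $q\to\infty$, $q=O(d^{2/3})$ and $\limsup q/\lambda_*^2<1$, Theorem 1 gives a normal calibration of the form used by Guo et al. (2013). Its center is $\{q+b(m)q^2/d\}/m$ and its variance is $2q/m^2$. The kurtosis can be ignored if $q=o(d^{2/3})$ or $p/n\to1$.

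## 5 Discussion

For Gaussian designs, the barrier $p=n/2$ for the full ELR is no barrier for the profile ELR. The limits to its rescaled Wilks property are set by the residual degrees of freedom and the number of restrictions.

Several cases are not settled here. They include the window $q/\lambda_*^2\to1$, the threshold at a zero of $b$, the limit law beyond the transition when $q\to\infty$, and the range $q\asymp d$. The propositions do not assume a Gaussian design, but the theorems do. Since $\ell_2$ comes from the extreme values of $a_ie_i$, the constant in $\lambda_*$ may differ for other designs.

## Appendix: Proofs of Propositions 1–3 and Theorems 1 and 2

The letter $K$ denotes an absolute constant, and $K_0$ one that depends on $c_0$. Both may change from line to line. Inequalities between random quantities are asserted whp, and $\eta$ is fixed while $n\to\infty$.

Let $D\succ-I$ be diagonal and $0\preceq P\preceq I$. Then $I+PD$ is invertible, because $I+P^{1/2}DP^{1/2}\succ0$. The matrix $\Gamma(D,P)=D(I+PD)^{-1}$ is symmetric, with differential
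$$
(I+DP)^{-1}\,\mathrm dD\,(I+PD)^{-1}-\Gamma\,\mathrm dP\,\Gamma.\tag{A1}
$$
So $\Gamma$ increases in $D$ and decreases in $P$.

Write $M=NN^\top$ with $N^\top N=I_d$, and set
$$
M_\tau=(I+MD)^{-1}M=N\{N^\top(I+D)N\}^{-1}N^\top .
$$
Then $0\preceq M_\tau\preceq(I+D)^{-1}$ and $(I+MD)^{-1}=I-M_\tau D$. Let $D'=\mathrm{diag}(\tau')$ and $M'=M_{\tau'}$. The factorization $I+MD=(I+MD')\{I+M'(D-D')\}$ gives
$$
G(\tau)=G(\tau')+(I+D'M)^{-1}H(I+MD')^{-1},\qquad H=\Gamma(D_{SS},M'_{SS}),\tag{A2}
$$
where $H$ is padded with zeros. We also use that $-\Omega\preceq E\preceq\Omega$ implies $|x^\top Ex'|^2\le(x^\top\Omega x)(x'^\top\Omega x')$.

### Proof of Proposition 1

Let $w_i=1/(1+\tau_i)$, and let $\hat\beta_w$ and $\hat r$ be the weighted least squares estimate and residual. The vector $u=w\hat r$ lies in the range of $M$, and $M\hat r=M\epsilon$. Thus $(I+MD)u=M\epsilon$.

The equation $C\hat\beta_w=\theta$ is equivalent to $A^\top(\epsilon-\hat r)=0$, that is, to $A^\top\epsilon=A^\top Du$. This is feasibility, and it is unaffected by rescaling $w$. Finally, $\sum\phi(\tau_i)=\sum(w_i-1-\log w_i)$ is minimized over rescalings when $\sum w_i=n$, where it equals $-\sum\log w_i$. ∎

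### Proof of Proposition 2

Let $L\ge1$ be the largest sup norm of $a,e,\xi,\zeta,\psi$. Since $s=O_p(n^{-\delta^2/2})$, we have $sL^j=o_p(1)$ for every $j$. Also $\|M'\|\le2$ and $|S|\le K\eta^{-2}\sum_S\phi(\tau_i)$.

*Step 1: the coordinates outside $S$.* Put
$$
\tilde a=a-s\zeta-s\psi,\quad \tilde e=e-s\xi,\quad u_a=\tau'\tilde a-ya,\quad u_e=\tau'\tilde e-ye.
$$
Then $u_a=\Delta\tilde a-sy(\zeta+\psi)$ and $u_e=\Delta\tilde e-sy\xi$. Both have norm at most $\varrho=2L\|\Delta\|+2s^2L^3\sqrt n$, and
$$
sL^2\varrho^2=o_p(1)(\|\Delta\|^2+ns^4).\tag{A3}
$$
We have $MD'\tilde a=s\zeta+Mu_a$ and $MD'\tilde e=s\xi+Mu_e$. Therefore
$$
a':=(I+MD')^{-1}(a-s\psi)=\tilde a-M'u_a,\qquad e':=(I+MD')^{-1}e=\tilde e-M'u_e.\tag{A4}
$$
Using $MD'e'=e-e'=s\xi+M'u_e$, we obtain
$$
(a-s\psi)^\top G(\tau')e=(\tilde a+s\zeta)^\top D'e'=\tilde a^\top D'\tilde e+s^2\xi^\top\zeta-u_a^\top M'u_e .
$$
After multiplication by $s$, this gives the first two terms of the proposition, with an error covered by (A3). By (A2), it remains to evaluate $s\,a'^\top He'$.

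*Step 2: bounds on $H$.* We have $M/(1+\eta)\preceq M'\preceq M/(1-\eta)$ and $M'_{SS}\preceq I$. By Condition b, $m_-I\preceq M'_{SS}\preceq m_+I$, where $m_-=(1-3\eta)m$ and $m_+=\min\{1,(1+3\eta)m\}$. Hence (A1) gives
$$
\mathrm{diag}\Big(\frac{\tau_i}{1+m_+\tau_i}\Big)_{i\in S}\preceq H\preceq\mathrm{diag}\Big(\frac{\tau_i}{1+m_-\tau_i}\Big)_{i\in S}.\tag{A5}
$$
If $\tau_i>0$, both entries are within $4\eta\pi_i/m$ of $\pi_i/m$. Let $S_-=\{i:\tau_i<-\eta\}$.

*Step 3: the case $m\le1/2$.* On $S_-$ the entries in (A5) are at most $3$ in absolute value. For weights $0\le v_i\le3/m$ on $S$, write $\|x\|_v^2=\sum_Sv_ix_i^2$ and $|v|=\sum_Sv_i$. Vectors in the range of $M$ satisfy $\|x_S\|^2\le2m\|x\|^2$. So (A4) gives
$$
\|a'-a\|_v,\ \|e'-e\|_v\le2sL|v|^{1/2}+5\varrho .
$$
With $v=\pi/m$, it follows that
$$
\Big|\sum_Sv_i(a_i'e_i'-a_ie_i)\Big|\le K(sL^2|v|+L\varrho|v|^{1/2}+\varrho^2)\le K(\eta|v|+L^2\varrho^2/\eta).
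$$
With $v=4\eta\pi/m+3\cdot1_{S_-}$, (A5) gives
$$
|a_S'^\top\{H-\mathrm{diag}(\pi_S/m)\}e_S'|\le\|a'\|_v\|e'\|_v\le K(\|a\|_\infty\|e\|_\infty|v|+L^2\varrho^2).
$$
Multiply both bounds by $s$. The claim follows from (A3) and $s\le\Lambda=o_p(1)$.

*Step 4: the case $m>1/2$.* Let $Q=(I+D')^{-1}-M'$, so $0\preceq Q\preceq2I$. On $S_-$ let $v_i=-\tau_i/(1+\tau_i)$. Then $\phi(\tau_i)=v_i-\log(1+v_i)\ge\eta v_i/2$. Setting the positive entries of $D_{SS}$ to zero and using (A1) and (A5), we get
$$
-B\preceq H\preceq3I,\qquad B=\{\mathrm{diag}(1/v_i)+Q_{S_-S_-}\}^{-1}.
$$
With $B$ padded by zeros, $B\preceq\mathrm{diag}(v_i)$ and $QBQ\preceq Q$. On $S$, (A4) reads $a'=\tilde a+ya+Qu_a$ and $e'=\tilde e+ye+Qu_e$. Therefore
$$
|a'^\top He'|\le K\Big\{L^2\Big(|S|+\sum_{S_-}v_i\Big)+\varrho^2\Big\}.
$$
Thus $s\,a'^\top He'$ is absorbed in $R$. So is $m^{-1}\sum_S\pi_iy_i$, which is at most $2\Lambda|S|$ in absolute value. ∎

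### Proof of Proposition 3

Let $c_1^2=c_0^5/64$. Choose $\tau$ to minimize
$$
\|\Psi(\tau)-z\|+c_1\sqrt m\,\|\tau-\tau^0\|
$$
subject to $\tau_S=\tau_S^0$ and $\|\tau-\tau^0\|_\infty\le\eta/2$. Comparison with $\tau^0$ gives the stated norm bound. In particular $\|\tau-\tau^0\|^2=o_p(n)$. So all but $o_p(n)$ indices are *free*, meaning that $i\notin S$ and $|\tau_i-\tau_i^0|<\eta/2$.

Suppose $\Psi(\tau)\ne z$, and let $\mu$ be the unit vector along $\Psi(\tau)-z$. Put $\hat a=(I+MD)^{-1}\sqrt nA\mu$ and $\hat e=(I+MD)^{-1}e$. By (A1) and first-order optimality,
$$
n^{-1}\sum_{i\text{ free}}\hat a_i^2\hat e_i^2\le c_1^2.\tag{A6}
$$

Let $x$ be $\sqrt nA\mu$ or $e$. Conditions a and b give $\|x_S\|^2=o_p(d)$. The vector $x^*=M_S^\top M_{SS}^{-1}x_S$ lies in the range of $M$, agrees with $x$ on $S$, and has $\|x^*\|^2=o_p(n)$. Since $\|M_\tau\|\le2$,
$$
\|M_\tau Dx\|=\|M_\tau D(x-x^*)+x^*-M_\tau x^*\|\le K\eta\sqrt n .
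$$
Hence passing from $x$ to $(I+MD)^{-1}x$ changes at most $K\eta^2n/c_0^2$ coordinates by more than $c_0/2$. For small $\eta$, Condition c leaves at least $c_0n/2$ free indices with $|\hat a_i\hat e_i|\ge c_0^2/4$. This contradicts (A6). ∎

### Lemmas for the Gaussian design

From now on Conditions 1–3 hold. It suffices to argue along subsequences. We may thus assume that $m\to m_0$, that $\lambda_*$ converges in $[0,\infty]$, and that
$$
m\le n^{-\delta^2/4}\tag{A7}
$$
holds for all $n$ or for none. By Condition 3, (A7) holds for large $n$ whenever $\lambda_*=O(\sqrt q)$.

Let $\mathcal F=\sigma(\epsilon,M\epsilon,AA^\top\epsilon)$ and $\mathcal E=\mathrm{span}(\epsilon,a,e)$, and put
$$
M_1=M-ee^\top/n,\qquad \Pi=AA^\top-aa^\top/n,\qquad s_0=T/\sqrt d,\qquad \nu=2+\kappa_4m^2.
$$
We choose $\psi=\Pi(ae^2)/s_0$ if $m_0>0$, and $\psi=0$ if $m_0=0$. In both cases $\langle ae^2\psi\rangle=s_0\langle\psi^2\rangle$.

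The law of $X$ is invariant under left multiplication by orthogonal matrices. So, given $\mathcal F$, the matrices $M_1$ and $\Pi$ are a uniformly distributed pair of mutually orthogonal projections in $\mathcal E^\perp$, of ranks $d-1$ and $q-1$. For $\mathcal F$-measurable $x,x'\in\mathcal E^\perp$, the moments of the beta law and polarization give
$$
x^\top M_1x'=m\,x^\top x'+O_p(n^{-1/2})\|x\|\|x'\|,\qquad \|\Pi x\|^2=O_p(q/n)\|x\|^2.\tag{A8}
$$
If $q\to\infty$, the factor $O_p(q/n)$ is $\{1+o_p(1)\}q/n$. If $m_0<1$, the second bound holds for every $x\in\mathbb R^n$ determined by $\mathcal F$ and $M$, because $\mathrm E(\Pi\mid\mathcal F,M)\preceq qI/(p-2)$.

**Lemma 1.** *Let $V$ be an $n\times j$ random matrix, with $j$ fixed. Suppose that, given a $\sigma$-field $\mathcal G$, its columns are orthogonal to a known subspace $\mathcal L$ of bounded dimension, and its law is invariant under orthogonal maps fixing $\mathcal L$ pointwise. Then, on an enlarged probability space,*
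$$
V=(I-P_{\mathcal L})Z\{I+O_p(n^{-1/2})\}(V^\top V/n)^{1/2},
$$
*where $P_{\mathcal L}$ projects onto $\mathcal L$ and $Z$ is a standard normal matrix independent of $\mathcal G$. If $\|V\|=O_p(\sqrt n)$, the columns of $V$ are tame.*

*Proof.* By invariance, $V=U(V^\top V)^{1/2}$ with $U$ a uniform orthonormal frame in $\mathcal L^\perp$. Realize $U$ as $Z'(Z'^\top Z')^{-1/2}$ with $Z'=(I-P_{\mathcal L})Z$. The entries of $Z'$ are conditionally centered normal with variance at most one, and $Z'^\top Z'/n=I+O_p(n^{-1/2})$. ∎

When $q$ is fixed, we rotate the columns of $A$ so that the first is $a/\sqrt n$ and the others form a uniformly chosen orthonormal basis of the range of $\Pi$. Then $z=T\iota_1$, where $\iota_1,\dots,\iota_q$ is the standard basis of $\mathbb R^q$. We write $x\simeq x'$ for $\|x-x'\|=o_p(\sqrt n)$.

**Lemma 2.** *(i) Conditions a–c hold, and $\psi$ is tame.*

*(ii) Up to errors $O_p(n^{-1/2})$,*
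$$
\langle a^2e^2\rangle=1+\{\nu-2+o_p(1)\}s_0^2,\qquad \langle a^3e^3\rangle=\{3(\nu-2)+o_p(1)\}s_0,
$$
$$
\langle\xi\zeta\rangle=\{(1+2m)(\nu-2)+o_p(1)\}s_0 .
$$

*(iii) If $q\to\infty$, there are independent standard normal vectors $g_1,g_2,g_3$, independent of $\mathcal F$, with*
$$
\xi\simeq ma(e^2-1)+\sqrt{m(1-m)\nu}\,g_1,\quad \zeta\simeq e+m(a^2-1)e+\sqrt{2m(1-m)}\,g_2,\quad \psi\simeq\sqrt{m\nu}\,g_3 .
$$
*Moreover $\langle a^je^k\rangle=\mathrm E\{N(0,1)^j\}\langle e^k\rangle+o_p(1)$, $\langle e^4\rangle=\nu+1+o_p(1)$, and $\Pi(e^2\psi)\simeq\psi$.*

*(iv) Under (A7), whp $\|a\|_\infty,\|e\|_\infty\le2\sqrt{\log n}$ and at least $\sqrt d$ indices satisfy $|a_ie_i-\ell_2|\le\eta\ell_2$. Also*
$$
\sum_i\{a_ie_i-(1+\eta)\ell_2\}_+=o_p(\sqrt d).
$$
*If in addition $q$ is fixed, then whp the entries of $\sqrt nA$ are bounded by $2\sqrt{\log n}$, and for each $\iota\in\{\pm\iota_1,\dots,\pm\iota_q\}$ at least $\sqrt d$ rows $A_i^\top$ of $A$ satisfy $\|\sqrt nA_ie_i-\ell_2\iota\|\le\eta\ell_2$.*

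*Proof.* If $q<p$, complete $a,e$ to an orthogonal basis $a,e,f$ of $\mathcal E$, with $\|f\|^2=n$ and $f^\top\epsilon>0$. If $q=p$, omit all terms containing $f$. Let $F$ have columns $a,e,f$ and, when $q$ is fixed, the remaining columns of $\sqrt nA$.

The vector $\alpha=F^\top\epsilon/(\sqrt n\|\epsilon\|)$ has norm one. Its coordinates satisfy $\alpha_e^2/m\to1$ in probability and $\alpha_a=s_0\alpha_e$, and those for the remaining columns of $A$ vanish. Apply Lemma 1 with $\mathcal L=\mathrm{span}(\epsilon)$ and $V=(I-P_{\mathcal L})F$. The rows of $F$ then satisfy, uniformly in $i$,
$$
F_i=\sigma^{-1}\epsilon_i\alpha+(I-\alpha\alpha^\top)Z_i+O_p(n^{-1/2})(|\epsilon_i|+\|Z_i\|).\tag{A9}
$$
So the columns of $F$ are tame.

The average over $i$ of any polynomial in $F_i$ equals, up to $O_p(n^{-1/2})$, its expectation under the law of $\sigma^{-1}\epsilon_1\alpha+(I-\alpha\alpha^\top)Z_1$ with $\alpha$ held fixed. Indeed, the polynomial is a combination, with bounded coefficients, of finitely many monomials in $(\epsilon_i,Z_i)$. This law has mean zero and identity covariance. For $j\ge3$ its $j$th cumulant tensor is $\alpha^{\otimes j}$ times the $j$th cumulant of $\epsilon_1/\sigma$.

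*Part (ii).* The moment–cumulant formula gives the two moment statements in (iii) and, up to $O_p(n^{-1/2})$,
$$
\langle a^2e^2\rangle=1+\kappa_4\alpha_e^4s_0^2,\quad\langle ae^3\rangle=\kappa_4\alpha_e^4s_0,\quad\langle a^3e^3\rangle=3\kappa_4\alpha_e^4s_0+O(s_0^3),
$$
$$
\langle a^3e\rangle=O(s_0^3),\quad\langle ae^2f\rangle=O(s_0),\quad\langle a^2ef\rangle=O(s_0^2).
$$
Let $x_1,x_2$ be the projections of $ae^2,a^2e$ onto $\mathcal E^\perp$. They are tame, with $x_1\simeq a(e^2-1)$ and $x_2\simeq(a^2-1)e$, and
$$
\langle x_1x_2\rangle=2\kappa_4\alpha_e^4s_0+O_p(s_0^3+n^{-1/2}).
$$
Since $\xi=\langle ae^3\rangle e+M_1x_1$ and $\zeta=\langle a^2e^2\rangle e+M_1x_2$, part (ii) follows from (A8).

*Part (i).* Each of $M_1x_1$, $M_1x_2$ and $\Pi x_1/s_0$ has norm $O_p(\sqrt n)$. Each is an $O_p(1)$ multiple of the corresponding $x_j$ plus a vector to which Lemma 1 applies, with $\mathcal L=\mathcal E+\mathrm{span}(x_j)$. This proves Condition a and the tameness of $\psi$.

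For Condition b, let $W$ be the squared length of the projection of a uniform unit vector onto $j$ dimensions. Lemma 2.2 of Dasgupta and Gupta (2003) bounds $\mathrm P(W\le tj/n)$ for $t<1$, and $\mathrm P(W\ge tj/n)$ for $t>1$, by $\exp\{j(1-t+\log t)/2\}$. Take $j=d$ and $j=q=o(d)$. For a fixed unit $x$ and $\varepsilon>0$, the probability that $|x^\top Mx-m|+\|A^\top x\|^2>\varepsilon m$ is then exponentially small in $d$. The $1/4$-nets on all supports of size $\lfloor k_n\rfloor$ contain at most $(9n)^{k_n}=\exp\{o(d)\}$ points. A union bound proves Condition b.

For Condition c, we have $\langle e^2\rangle=1$, and whp $\langle e^4\rangle$ is below a constant. By the Paley–Zygmund inequality, at least $2c_2n$ indices have $|e_i|\ge1/2$, for some $c_2\in(0,1/2)$. The function $h(x)=\min_{|I|=\lceil c_2n\rceil}\|x_I\|$ is 1-Lipschitz. By the law of large numbers for a normal vector, its median on the unit sphere exceeds some constant $3c_3>0$.

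Lévy's inequality (Ledoux, 2001) bounds the probability that a 1-Lipschitz function on the sphere deviates by $t$ from its median or mean by $2\exp(-nt^2/K)$. A $c_3$-net of the unit sphere of $\mathbb R^q$ has $\exp\{o(n)\}$ points. Hence whp $h(A\mu)\ge c_3$ for all unit $\mu$. Fewer than $c_2n$ coordinates of $\sqrt nA\mu$ can then be below $c_3$ in absolute value. Condition c follows with $c_0=\min(c_2,c_3)$.

*Part (iii).* Consider $(M_1-mI)x_1$, $(M_1-mI)x_2$ and $\psi$. By (A8), their projections onto $\mathcal L=\mathcal E+\mathrm{span}(x_1,x_2)$ have norm $o_p(\sqrt n)$. Their Gram matrix divided by $n$ is
$$
\mathrm{diag}\{m(1-m)\nu,\ 2m(1-m),\ m\nu\}+o_p(1).
$$
Lemma 1 gives the three representations.

On the unit sphere of $\mathcal E^\perp$, the function $\sum e_i^2x_i^2$ has mean $1+O(L^2/n)$ and is $2L^2$-Lipschitz. Lévy's inequality and a net of size $9^q$ give $\|\Pi\,\mathrm{diag}(e^2-1)\Pi\|=O_p(L^2\sqrt{q/n})=o_p(1)$. So $\Pi(e^2\psi)\simeq\psi$.

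*Part (iv).* By (A7) and (A9), the columns of $F$ other than $f$ differ from those of $Z$ by $o_p(1/\log n)$ in sup norm. It therefore suffices to treat independent normal entries, for which the sup norm bounds are standard.

A product of two such entries is at most half their sum of squares, a standard exponential variable. The expected sum of excesses over $(1+\eta/2)\ell_2$ is thus at most $n\exp\{-(1+\eta/2)\ell_2\}=o(\sqrt d)$.

Next let $t^2=(1-\eta/2)\ell_2$. Require two specified entries of a row to have prescribed signs and absolute values in $[t,t+1]$, and the others to lie in $[-1,1]$. This has probability $\exp[-\{1+o(1)\}t^2]\ge n^{\eta/5}\sqrt d/n$, because $\ell_2\ge\frac12\log n$. Binomial concentration gives the counts. ∎

### The cost of feasible weights

For $0<\lambda\le T$, define
$$
r=\tilde y-\phi'(y),\qquad J(\lambda)=2m\Big\{\sum_i\phi(y_i)-\tilde y^\top y-s^3\xi^\top\zeta\Big\}-m\|r\|^2 .
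$$
We have $\phi(x)=\frac12x^2-\frac23x^3+\frac34x^4+O(x^5)$. Hence
$$
r=s^2r_0+s^3\times(\text{a tame vector}),\qquad r_0=2a^2e^2-a\xi-e\zeta-e\psi .
$$
Put $V_n=m(\|r\|^2+ns^4)$. It is $O_p(\lambda^4/d)$ and does not depend on $\eta$.

If $\tau$ is feasible, the left side in Proposition 2 equals $\lambda T/m$, because $\psi$ lies in the range of $A$ and is orthogonal to $a$. Taylor's formula gives
$$
\sum\phi(\tau_i')=\sum\phi(y_i)+\phi'(y)^\top\Delta+\{\tfrac12+O(\eta)\}\|\Delta\|^2.
$$
So every feasible $\tau$ with $|S|\le k_n$ satisfies
$$
\sum_i\phi(\tau_i)=\frac{2\lambda T+J(\lambda)}{2m}+\frac12\|\Delta-r\|^2+\sum_S\Big\{\phi(\tau_i)-\frac{\pi_iy_i}{m}\Big\}+R',\tag{A10}
$$
where
$$
|R'|\le K\eta\Big\{\|\Delta-r\|^2+\frac{V_n}m+\sum_S\phi(\tau_i)+\frac\Lambda m\sum_S\pi_i\Big\}.
$$

**Lemma 3.** *If $q$ is fixed, $J(\lambda)=-\lambda^2\{1+o_p(1)\}$. If $q\to\infty$,*
$$
J(T)=-T^2+b(m)q^2/d+o_p(\sqrt q+q^2/d).
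$$

*Proof.* We have $\langle a^2e\xi\rangle=\langle ae^2\zeta\rangle=\langle\xi\zeta\rangle$ and $mns^2=\lambda^2$. Expanding the definition gives
$$
\frac{J(\lambda)}{\lambda^2}=-\langle a^2e^2\rangle+2s\big\langle\xi\zeta-\tfrac23a^3e^3+ae^2\psi\big\rangle+s^2\big\langle\tfrac32a^4e^4-2ae\xi(\zeta+\psi)-r_0^2\big\rangle+O_p(s^3).
$$
The first claim follows. For the second, $s=s_0$. Tame vectors related by $\simeq$ are interchangeable in polynomial averages, up to $o_p(1)$. Lemma 2(iii) gives
$$
r_0\simeq(1-m)e^2(2a^2-1)+ma^2-\sqrt{m(1-m)\nu}\,ag_1-\sqrt{2m(1-m)}\,eg_2-\sqrt{m\nu}\,eg_3 .
$$
Consequently, up to $o_p(1)$,
$$
\langle\psi^2\rangle=m\nu,\qquad\langle a^4e^4\rangle=3(\nu+1),\qquad\langle ae\xi(\zeta+\psi)\rangle=m(1+2m)\nu,
$$
$$
\langle r_0^2\rangle=9(1-m)^2(\nu+1)+12m(1-m)+3m^2+m(2-m)\nu .
$$
Together with Lemma 2(ii), this shows that the coefficient of $s_0^2$ in $J(T)/T^2$ is
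$$
(4m-3)(\nu-2)+2m\nu+\tfrac92(\nu+1)-2m(1+2m)\nu-\langle r_0^2\rangle+o_p(1)=b(m)+o_p(1).
$$
The errors $O_p(n^{-1/2})$ contribute $O_p(q/\sqrt n)=o_p(\sqrt q)$. ∎

**Lemma 4.** *If $0<\lambda\le\min\{T,(1-\varepsilon)\lambda_*\}$ whp for a fixed $\varepsilon>0$, then*
$$
m\,l_n\ge2\lambda T+J(\lambda)-o_p(\lambda+\lambda^4/d).
$$

*Proof.* Since $J(\lambda)<0$ whp, we need only consider feasible $\tau$ with $\sum\phi(\tau_i)\le\lambda T/m$. This bound is at most $T\sqrt d\,\ell_1/\ell_2=O_p(d^{1-\delta/2})$. So $|S|\le k_n$ and (A10) applies. For small $\eta$ the terms in $\|\Delta-r\|^2$ have a nonnegative sum. It suffices to show, uniformly in $\tau$, that
$$
\sum_S\Big\{(1-K\eta)\phi(\tau_i)-\frac{\pi_i}{m}(y_i+K\eta\Lambda)\Big\}\ge-o_p(\lambda/m).\tag{A11}
$$

If (A7) fails, then $\Lambda/m=o_p(1)$ while $\phi(\tau_i)\ge\eta^2/K$ on $S$. Every term is then nonnegative.

Now suppose (A7) holds. Uniformly in $\tau_i>\eta$,
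$$
\phi(\tau_i)\ge\{1-o(1)\}\ell_1\pi_i .
$$
For $\tau_i\ge1/(m\ell_1^2)$ this follows from $\phi(\tau_i)\ge\ell_1-2\log\ell_1-2$. For smaller $\tau_i$ it follows from $\ell_1\pi_i\le1/\ell_1\le\phi(\eta)$.

Lemma 2(iv) gives $\Lambda\le8s\ell_2$, and our assumption gives $s\ell_2/m\le(1-\varepsilon)\ell_1$. Hence
$$
\sum_S\frac{\pi_i}{m}(y_i+K\eta\Lambda)\le(1+K\eta)(1-\varepsilon)\ell_1\sum_S\pi_i+o_p(s\sqrt d/m).
$$
Since $s\sqrt d=\lambda$, (A11) holds once $\eta$ is small relative to $\varepsilon$. We obtain $m\,l_n\ge2\lambda T+J(\lambda)-K\eta V_n-o_p(\lambda)$. Let $\eta\downarrow0$. ∎

**Lemma 5.** *Let $0<\lambda\le T$ and $0\le t=O_p(1)$ be functions of $T$. Suppose either that $\lambda=T$ and $t=0$, or that (A7) holds and whp $\lambda\ge\lambda_*$ whenever $t>0$. Then, for small $\eta$,*
$$
m\,l_n\le2\lambda T+J(\lambda)-2t(\lambda-\lambda_*)+K_0\{(\lambda+t-T)^2+\eta(t\lambda+t^2+V_n)\}+o_p(\sqrt q+q^2/d).
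$$

*Proof.* Let $\gamma=\ell_2/\sqrt d$ and $k=\lfloor t/\gamma\rfloor=o_p(\sqrt d)$. Let $S$ consist of the first $k$ indices with $|a_ie_i-\ell_2|\le\eta\ell_2$. Put $\tau^0=y+r$ off $S$ and $\tau_i^0=(\log n)/m$ on $S$. On $S$ we have $\pi_i=1-o(1)$ and $\phi(\tau_i^0)=\{1+o(1)\}\ell_1$. Also $\|(y+r)_S\|^2\le Kks^2L^4=o_p(\lambda)$. We claim that
$$
\|\Psi(\tau^0)-z\|^2\le K\{(\lambda+t-T)^2+\eta^2t^2\}+o_p(\sqrt q+q^2/d).\tag{A12}
$$

*The component along $z$.* It equals $(m/\lambda)\,s\,a^\top G(\tau^0)e-T$. Apply Proposition 2 with zero in place of $\psi$. The averages $\langle a^3e^3\rangle$, $\langle\xi\zeta\rangle$ and $\langle ae^2\psi\rangle$ are $O_p(\sqrt{q/d})$. So the first two terms of that proposition sum to $ns^2\{1+O_p(n^{-1/2}+q/d)\}+o_p(\lambda)$. The third term is $(\lambda/m)k\gamma\{1+O(\eta)\}$.

To bound $R$, use $\Lambda k\le8\lambda t$ and $mk\ell_1\le t\lambda_*\le t\lambda$. The component is therefore
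$$
\lambda+t-T+O(\eta t)+o_p(1)+O_p(q^{3/2}/d),
$$
which is consistent with (A12).

*The orthogonal component when $m_0=0$.* Its squared norm is $m\|\Pi G(\tau^0)e\|^2$. Here $\psi=0$, so $\tau^0$ is determined by $\mathcal F$ and $M$. Use the notation of the proof of Proposition 2 with $\tau=\tau^0$. We have
$$
\varrho^2=o_p(ns^2),\quad\|G(\tau')e\|\le2\|\tau'e\|=O_p(s\sqrt n),\quad\|H\|\le2/m,\quad\|e_S'\|\le2L\sqrt k+3\sqrt m\,\varrho .
$$
By (A2), $m\|G(\tau^0)e\|^2=O_p(\lambda^2+L^2k/m)+o_p(ns^2)$. By the remark after (A8), applying $\Pi$ multiplies this by $O_p(q/n)$. The result is
$$
O_p(q^2/n+L^2q/\sqrt d)+o_p(q^2/d)=o_p(\sqrt q+q^2/d).
$$

*The orthogonal component when $m_0>0$.* Now $S$ is empty and $s=s_0$. By (A4),
$$
G(\tau^0)e=\tau^0e'=s\,ae^2-s^2e^2\psi+s^2x+o_p(s^2\sqrt n),\qquad x=2a^2e^3-2ae\xi-e^2\zeta,
$$
where the error is measured in Euclidean norm. Applying $\Pi$ gives $s^2\{\psi-\Pi(e^2\psi)+\Pi x\}+o_p(s^2\sqrt n)$. For fixed $q$ its squared norm is $o_p(1)$.

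For $q\to\infty$ we have $\Pi(e^2\psi)\simeq\psi$ and also $\Pi x\simeq0$. If $m_0<1$, the latter follows from the remark after (A8). If $m_0=1$, it follows from (A8), because Lemma 2(iii) puts $x$ within $o_p(\sqrt n)$ of an $\mathcal F$-measurable vector. So the squared norm is $o_p(ns^4)=o_p(q^2/d)$. This proves (A12).

*Conclusion.* Proposition 3 gives a feasible $\tau$ with the same set $S$ and
$$
m\|\Delta-r\|^2\le K_0\|\Psi(\tau^0)-z\|^2+o_p(\lambda).
$$
Moreover,
$$
2m\sum_S\{\phi(\tau_i)-\pi_iy_i/m\}\le-2t(\lambda-\lambda_*)+K\eta t\lambda+o_p(\lambda).
$$
Insert these bounds in (A10) and use Proposition 1. ∎

### Proof of Theorem 1

We have $T^2/q\to1$ in probability. In case (i), apply Lemmas 4 and 5 with $\lambda=T$ and $t=0$, and let $\eta\downarrow0$. This gives $m\,l_n=2T^2+J(T)+o_p(\sqrt q+q^2/d)$. Lemma 3 finishes this case.

In case (ii), (A7) holds, and whp $\lambda_*\le(1-\varepsilon)T$ for some $\varepsilon>0$. Apply Lemma 5 with $\lambda=T$ and an arbitrary constant $t>0$. Since $m\to0$, we have $b(m)\to-27/2$ and $V_n=\{28+o_p(1)\}q^2/d$. For small $\eta$ the terms of order $q^2/d$ therefore have a negative sum, and
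$$
m\,l_n\le T^2-\varepsilon tT+K_0t^2+o_p(\sqrt q).
$$
Divide $m\,l_n-q$ by $\sqrt{2q}$, let $n\to\infty$, and then let $t\to\infty$. ∎

### Proof of Theorem 2

Apply Lemmas 3 and 4 with $\lambda=\min\{T,(1-\varepsilon)\lambda_*\}$, and let $\varepsilon\downarrow0$. Since $T\xrightarrow{\mathcal L}\chi_q$, this gives $m\,l_n\ge\{1-o_p(1)\}\mathcal H_n(T)$.

If $\lambda_*\to\infty$, the matching upper bound is Lemma 5 with $\lambda=T$ and $t=0$. If $\lambda_*$ has a finite positive limit, take $\lambda=\min(T,\lambda_*)$ and $t=T-\lambda$. Then $t(\lambda-\lambda_*)=0$ and $2\lambda T-\lambda^2=\mathcal H_n(T)$, so letting $\eta\downarrow0$ gives the upper bound.

Suppose finally that $\lambda_*\to0$, so that (A7) holds and $\mathcal H_n(T)=\{2+o_p(1)\}\lambda_*T$. We satisfy the constraint by deletion alone. Lemma 2(iv) provides $2q$ disjoint lists of indices, one for each direction $\pm\iota_j$. For $x\in\mathbb R^q$ with $\|x\|\le2T$, give the $h$th index in the list for $\mathrm{sign}(x_j)\iota_j$ the value
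$$
\pi=(1-\eta)\min\{1,(|x_j|/\gamma-h+1)_+\},\qquad\gamma=\ell_2/\sqrt d,
$$
and give all other indices $\pi=0$. Put $\tau_i(x)=\pi_i/\{m(1-\pi_i)\}$, which is continuous in $x$.

The bound (A5) holds with $S$ the support of $\tau(x)$ and $\tau'=0$. With Lemma 2(iv), it gives
$$
\Big\|\Psi(\tau(x))-m^{-1/2}\sum_i\pi_iA_ie_i\Big\|\le K_q\eta\gamma\sum_i\pi_i,
$$
where $K_q$ denotes a constant depending only on $q$. On the list for $\iota$, the vector $m^{-1/2}A_ie_i$ is within $\eta\gamma$ of $\gamma\iota$. Hence $\|\Psi(\tau(x))-x\|\le K_q\eta T$.

For small $\eta$, the map $x\mapsto z+x-\Psi(\tau(x))$ therefore sends the ball of radius $K_q\eta T$ about $z$ into itself. By Brouwer's theorem it has a fixed point $x$, and $\tau(x)$ is feasible. Since $z=T\iota_1$, we have $\|x\|_1\le(1+K_q\eta)T$.

At most $\|x\|_1/\gamma+q$ coordinates of $\tau(x)$ are nonzero. Each has $\phi(\tau_i)\le\log\{1+1/(\eta m)\}=\{1+o(1)\}\ell_1$. As $m\ell_1/\gamma=\lambda_*$ and $\gamma\to0$, Proposition 1 gives
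$$
m\,l_n\le2\lambda_*T\{1+K_q\eta+o_p(1)\}.
$$
Letting $\eta\downarrow0$ proves the first assertion. In cases (i), (ii) and (iii), $\lambda_*$ tends to $\infty$, $c^{3/2}/2$ and $0$ respectively, which gives the three limit laws. ∎
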